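# Minimal Workload of Symmetric Polling with Rerouting in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous polling system, users wait on a circle for a server that tours it in a fixed direction. With rerouting, a user who has been served may move to a new position for another service. Kavitha and Combes computed the expected workload of such systems. We ask how much lower the workload can be if the server sees all the users and may stop or reverse at will.

We consider the symmetric system. Arrivals are Poisson, positions are independent and uniform, and the number of reroutings is bounded. Service times have finite moments of all orders and are not known in advance. As the load tends to one, the workload diverges, but the largest saving over all stable nonpreemptive policies converges to an explicit finite constant. This constant depends only on the mean service times and the rerouting probabilities. Without rerouting, it is half the mean work of one user. It is attained by a simple rule: the server turns back for a user who appears just behind it. We apply the result to a message ferry on a circular path.

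## 1 Introduction

A polling system is a queueing system whose server must travel in order to reach the users. Travel uses up capacity, so the workload depends on the rule that moves the server. The following rules have been studied on a circle.

1. *Cyclic server* [1, 2]: it keeps one direction and serves the users it meets.
2. *Greedy server* [3, 4]: it heads for the nearest user.
3. *Horizon server* [5]: it acts greedily, but ignores users beyond a fixed distance.

Kavitha and Combes [6] obtained the expected workload of the cyclic server when users are rerouted a bounded number of times. They used it as the objective in the design of ferry networks. Their formula does not say how much is lost by making the server cyclic.

*Our contribution:* We determine this loss in heavy traffic for the symmetric case of their model, in which all positions are uniform. We assume that service times have finite moments of all orders and are not known in advance. Let $V_{cyc}$ be the workload of the cyclic server, and let $V^*$ be the infimum over all stable nonpreemptive policies. Both are of order $1/(1-\rho)$, where $\rho$ is the load. We prove that
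$$V^*=V_{cyc}-c+o(1)\qquad\text{as }\rho\to1,$$
with an explicit constant $c>0$. The result consists of

- a lower bound for all such policies, including those that use the positions of all waiting users, and
- a policy that meets this bound up to $o(1)$.

The constant has a simple heuristic explanation. Suppose the waiting users carry total work $W$, and a user with work $v$ appears a fraction $\delta$ of a lap behind the server. Fetching him saves him one lap and delays everyone by $2\delta$ laps. The mean gain is $\int_0^1(v-2W\delta)^+d\delta=v^2/(4W)$. The users who appear during one lap carry total work of about $2W$. Hence $W$ cancels, and the gain per lap is a constant. The main task is to prove that no other manoeuvre adds to it.

### Related Work

The cyclic server on a circle was analyzed by Fuhrmann and Cooper [1] and by Kroese and Schmidt [2]. Rerouting was treated in [7] for finitely many queues and in [6] for mixed position laws. The recent work [8] allows nonuniform batch arrivals, again with a cyclic server.

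Results on adaptive servers on the circle concern particular rules. The greedy server beats the cyclic one in light traffic [9], and its stability is established in [4]. The closest predecessor of our policy is the horizon server of Harel and Stulman [5]. Our policy also looks back over a short distance, but that distance is inversely proportional to the current workload.

Lower bounds over all policies go back to Bertsimas and van Ryzin [10]. Çelik and Modiano [11] and Cachon, Cetin and Yu [12] adapted them to service from a distance. These bounds identify the order of the optimal delay. On the circle, the distance argument of [10, 11] gives half of the travel term of $V_{cyc}$, which leaves a gap of order $1/(1-\rho)$. Hu, Dong and Perry [13] prove first-order optimality results for finitely many queues, a prescribed visit order and large switchover times. We know of no earlier lower bound over all policies on the circle that is sharp in heavy traffic even to first order.

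We use two classical ideas. Lemma 1 is a form of the work decomposition of Boxma and Groenendijk [14]. Lemma 2 adapts the dominance argument of Levy, Sidi and Boxma [15].

Section 2 gives the model and states Theorem 1. Section 3 applies it to a ferry. The proof is in Section 4, and three supporting lemmas are proved in Appendix A.

## 2 Controlled Polling Systems

A server moves on a circle. Distances are measured as fractions of the circumference, and a lap at full speed takes time $S>0$.

Users arrive according to a Poisson process of rate $\lambda$. Each user goes through at most $N$ stages, numbered $0,\dots,N-1$. At stage $j$ he waits at a uniformly distributed position and needs a positive service time, whose law depends only on $j$ and has mean $b_j$. He is then rerouted to stage $j+1$ with probability $\epsilon_{j+1}$, and leaves otherwise. Here $\epsilon_0=1$ and $\epsilon_N=0$. All these random quantities are independent. The system starts empty.

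A *policy* may move the server in either direction at any speed up to full speed, keep it still, or pass a user without serving him. A service is given at the user's position and is not interrupted. Decisions may be randomized and may depend on the whole past, including the positions and stages of all users present. A service time, and the rerouting that follows it, become known only when that service ends.

**Notations:** The *weight* of a user waiting at stage $j$ is his expected remaining work,
$$w_j=b_j+\epsilon_{j+1}w_{j+1},\qquad w_N=0.$$
Let $B_{tot}$ be the total service time of a user over all his stages, and put
$$\hat\epsilon_j=\prod_{i=0}^j\epsilon_i,\qquad \kappa_r=\sum_{j=0}^{N-1}\hat\epsilon_jw_j^r,\qquad \rho=\lambda w_0,\qquad \sigma^2=\lambda E[B_{tot}^2].$$
Let $W(t)$ be the total weight of the waiting users. Let $Z(t)$ be the actual remaining work of all users present, including their future stages.

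The *expected workload* of a policy $\pi$ is
$$V(\pi)=\liminf_{t\to\infty}\frac1t\int_0^tE[W(s)]\,ds .$$
We call $\pi$ *stable* if $E[Z(t)^2]=o(t)$. This holds, for instance, if $Z$ has a finite long-run mean and regenerates when the system empties, with cycles of finite mean length (see subsection 4.4). We write $V^*$ for the infimum of $V(\pi)$ over stable policies.

For $\rho<1$ the cyclic server has expected workload
$$V_{cyc}=\frac{\rho\,\sigma^2}{2(1-\rho)}+\frac{\lambda\kappa_1S}{2(1-\rho)}.\tag{1}$$
This is the symmetric case of [6, Theorem 1], and it is also recovered in subsection 4.4. (In [6] the cross terms $b_lb_k$, $l<k$, of $E[B_{tot}^2]$ carry the factor $\hat\epsilon_l$, where expanding the square gives $\hat\epsilon_k$.)

### 2.1 Main Result

The *turn-back policy* $\pi_{tb}$ is defined as follows. The server walks forward at full speed and serves every user it meets. When a service ends, it inspects the users who appeared during that service, including the user just rerouted. For each of them it computes
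$$v-2W\delta,$$
where $v$ is his weight, $\delta$ is his distance behind the server, and $W$ is the current total weight. If the largest of these numbers is positive, the server walks back to that user without stopping and serves him. The same rule applies at the end of this new service.

**Theorem 1.** *Fix $S$, $N$, the rerouting probabilities and the service time laws. Assume that the service times have finite moments of all orders. Let $\lambda\uparrow1/w_0$, so that $\rho\uparrow1$. Then*
$$V_{cyc}-V^*\ \longrightarrow\ c:=\frac{\kappa_2}{2\kappa_1}=\frac{\sum_j\hat\epsilon_jw_j^2}{2\sum_j\hat\epsilon_jw_j}.\tag{2}$$
*The turn-back policy is stable for every $\rho<1$, and $V(\pi_{tb})-V^*\to0$.*

**Proof:** See Section 4. $\Box$

In particular, $V_{cyc}-V^*$ is bounded uniformly in $\rho<1$. The limit $c$ depends neither on the speed of the server nor on the variances of the service times.

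### 2.2 Special Cases

1) *No rerouting.* For $N=1$ we have $c=b_0/2$. In the limit, optimal control lowers the mean number of waiting users by exactly one half. By Little's law, the least mean waiting time is
$$\frac{\sigma^2+S}{2(1-\rho)}-\frac{b_0}{2}+o(1).$$

2) *Equal stages.* If every user needs $N$ services of mean $b$, then $w_j=(N-j)b$ and $c=(2N+1)b/6$. As $N$ grows, this tends to one third of the mean work of a user.

3) *Nonuniform positions.* The uniformity assumption cannot simply be dropped. Take $N=1$ and a continuous position density supported on an arc of length $\ell<1/2$. The cyclic server still has workload (1), by [6, subsection 2.2]. A server that sweeps the arc and returns without serving is a cyclic server with lap time $2\ell S$. Its saving is of order $1/(1-\rho)$.

## 3 Application: Ferry based Wireless LAN

In the autonomous ferry network of [6], a message needs an uplink service at its source and then a downlink service at its destination. Let the ferry path be a circle, and let sources and destinations be independent and uniform in a concentric ring. Each user is served from the nearest point of the path. The transfer times are bounded, with first and second moments $\bar b$ and $\bar b^{(2)}$.

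Assume that the ferry knows where it must stop for each pending service, but not how long the transfer will take. It learns the downlink stop when the uplink ends. Then $N=2$, $w_0=2\bar b$, $w_1=\bar b$ and $\rho=2\lambda\bar b$. Theorem 1 gives
$$V^*=\frac{\rho\lambda(\bar b^{(2)}+\bar b^2)}{1-\rho}+\frac{3\rho S}{4(1-\rho)}-\frac56\,\bar b+o(1).$$
A cyclic ferry needs no information about distant users. Reporting all pending stops to the ferry, and letting it move freely along the path, saves five sixths of one transfer time in the limit.

## 4 Proof of Theorem 1

We choose the time unit so that $S=1$. The proof has four steps.

**Step 1) Reduction:** We express the saving of a policy in terms of the walking done while users wait.

**Step 2) Blocks:** We cut time into blocks of many laps. We show that blocks with few users are rare under every stable policy.

**Step 3) Lower bound:** A long reversal costs more than any gain from random fluctuations. Where there is no long reversal, essentially the only gain comes from isolated users just behind the server.

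**Step 4) Upper bound:** The turn-back policy collects this gain.

### 4.1 Reduction

Let $\tau(t)$ be the time in $[0,t]$ not spent serving. We call it *walking time*, although it includes standing still. Work balance gives
$$E[\tau(t)]=(1-\rho)t+E[Z(t)].\tag{3}$$
Let $x(t)$ be the position of the server, lifted to the real line. Then $|dx|\le d\tau$.

A *landing* is the appearance of a user at a new position, by arrival or by rerouting. Landings are numbered in time order. For landing $k$, let $v_k$ be its weight and $x_k$ the position of the server at that moment. Let $d_k$ be the forward distance from the server to the landing, and put $\delta_k=1-d_k$.

We may change which direction is called forward, provided the choice for landing $k$ is made before its position is drawn. Then $d_k$ is uniform on $(0,1)$, given the past and $v_k$. Define
$$G(t)=\sum_{k\text{ landed by }t}v_kd_k-\int_0^tW\,d\tau .$$
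Its mean does not depend on the choice of directions.

**Lemma 1.** *For every policy,*
$$\tfrac12E[Z(t)^2]+(1-\rho)\int_0^tE[Z(s)]\,ds=\tfrac12\sigma^2t+E\int_0^tW\,d\tau.\tag{4}$$
*For every stable policy,*
$$V(\pi)=\liminf_{t\to\infty}\frac1t\int_0^tE[Z(s)]\,ds-\frac{\sigma^2}2=V_{cyc}-\limsup_{t\to\infty}\frac{E[G(t)]}{(1-\rho)t}.\tag{5}$$

**Proof:** The process $Z$ falls at unit rate during services, and it jumps by an independent copy of $B_{tot}$ at each arrival. Hence
$$\tfrac12E[Z(t)^2]=E\int_0^t\Big(\rho Z+\tfrac12\sigma^2\Big)ds-E\int_0^tZ\,(ds-d\tau).$$
When no service is in progress, the conditional mean of $Z$ given the observed past is $W$. This proves (4).

Now integrate over $[0,t]$ the remaining work of the user in service. A user whose remaining work at time $t$ is $r$ contributes $(B_{tot}^2-r^2)/2$, and $\sum r^2\le Z(t)^2$. Under a stable policy the integral therefore has mean $\sigma^2t/2+o(t)$. This gives the first equality in (5).

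The landings of one user have expected total weight $\kappa_1$, and the expected number of users present at $t$ is $o(t)$. So $E\sum v_kd_k=\lambda\kappa_1t/2+o(t)$. The second equality now follows from (4). $\Box$

Call a policy *eager* if it serves each waiting user as soon as the server reaches his position.

**Lemma 2.** *For every stable policy $\pi$ there is a stable eager policy $\pi'$ with $V(\pi')\le V(\pi)$.*

**Proof:** Give both systems the same users, with the same positions and service times, and the same randomization. Let $\pi'$ follow the path of $\pi$ as a function of walking time, while serving eagerly.

We claim that a service given by $\pi$ at walking time $u$ is given by $\pi'$ at walking time at most $u$. We use induction over the services of $\pi$. When $\pi'$ is about to pass walking time $u$, it has completed all the earlier services of $\pi$. Its real time is therefore at least the real time at which $\pi$ starts the service in question. So the user has arrived and has finished his previous stages. The server of $\pi'$ is at his position, and it does not leave before he is served. This proves the claim.

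At equal walking times, $\pi'$ has thus observed everything that $\pi$ has observed, so $\pi'$ is a legitimate policy. The claim also gives $\tau'(t)\le\tau(t)$, and hence $Z'(t)\le Z(t)$. Now apply (5). $\Box$

### 4.2 Blocks

We fix a large number $K$, then a large number $L$ depending on $K$, and then take $\rho$ close to $1$. In particular, $\rho\ge1/2$ and $(1-\rho)(K+1)\le1/(2K)$.

Constants written $C_0$ depend only on the service laws and rerouting probabilities. Constants written $C$, and those implied by $O(\cdot)$, may also depend on $K$. Constants written $C_L$ may depend on $L$ as well. None of them depends on $\rho$ or on the policy. Terms $o(t)$ refer to $t\to\infty$ with everything else fixed.

Put $t_0=0$ and $m_i=W(t_i)+L$. Let $t_{i+1}=t_i+Km_i$, unless a service is in progress at that time. In that case $t_{i+1}$ is the end of the service, and the rerouting that follows is counted before $t_{i+1}$. *Block $i$* is the period from $t_i$ to $t_{i+1}$. It has $n_i$ landings and walking time $T_i\le Km_i$.

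The block is *small* if $m_i<L^2$, and *large* otherwise. The forward direction is fixed at the start of each block. We write $E_i$ for expectation given the past at $t_i$.

With $m=m_i$ and $\Delta=m^{0.6}$, block $i$ is *regular* if the following three conditions hold within it.

- **(R1)** In every time interval, the number of external arrivals is within $\Delta$ of $\lambda$ times its length. Any $r$ consecutive stage-$j$ services have total duration within $\Delta$ of $rb_j$, and produce a number of reroutings within $\Delta$ of $r\epsilon_{j+1}$.
- **(R2)** Any run of consecutive landings, of total weight $a$, puts weight within $\Delta$ of $a|I|$ into every arc $I$. Also $|\sum_kv_k(d_k-\frac12)|\le\Delta$, where the sum is over the block.
- **(R3)** Any run of at most $m^{0.95}$ consecutive landings puts at most $m^{0.01}$ of them into any arc of length $m^{-0.98}$.

**Lemma 3.** *Under every policy, $E_i[n_i^2]\le Cm_i^2$ and $E_i[t_{i+1}-t_i]\le Cm_i$. Given the past at $t_i$, block $i$ is irregular with probability at most $Cm_i^{-10}$.*

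Let $R_k$ be the length of the arc swept by the server between landing $k$ and its first visit to the position of that landing.

**Lemma 4.** *Consider a regular block $i$ under any policy. Put $m=m_i$, and let sums run over its landings. Then $n_i\le Cm$, every service lasts $O(\Delta)$, and the following hold.*

*(a) Throughout the block,*
$$W(s)=W(t_i)-(1-\rho)(s-t_i)+\tau(s)-\tau(t_i)+O(\Delta).$$
*In particular, $W\ge(1-1/K)m$ if the block is large, and $W\le(1+1/K)m$ if $T_i\le\Delta$.*

*(b) A period with walking time $\theta$, in which $r$ services start, contains at most $C_0(\theta+r)+O(\Delta)$ landings.*

*(c) For $r=1,2$ we have $\sum v_k^r\le\lambda\kappa_rKm+C_0m$. If $T_i\le\Delta$, then also $\sum v_k^r\ge\lambda\kappa_rKm-C_0m$.*

*(d) For any continuation of the path that covers the circle,*
$$\Big|\sum v_k\big(R_k-\tfrac12\big)\Big|\le Cm^{0.8}(1+T_i).$$

*(e) $T_i\ge\lambda\kappa_1K/2-C_0$.*

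For a horizon $t$, let $\nu$ be the number of blocks that start before $t$. Let $\nu_{sm}$ be the number of small blocks among them.

**Lemma 5.** *There is $\gamma>0$, depending only on $K$ and the model, such that every stable policy satisfies*
$$E[m_{\nu-1}+n_{\nu-1}]=o(t),\qquad E[\nu_{sm}]\le C_L(1-\rho)^{1+\gamma}t+o(t).$$
*This remains true if the policy is changed after time $t$.*

Lemmas 3–5 are proved in Appendix A.

We also need to count landings that occur close together. Let $P_i$ be the number of pairs $k<k'\le k+m_i^{0.95}$ such that $k$ is in block $i$ and both land within distance $m_i^{-0.98}$ of the server. Conditioning successively on the two landings gives
$$E_i[P_i]\le E_i[n_i]\;m_i^{0.95}\,(2m_i^{-0.98})^2\le Cm_i^{-0.01}.\tag{6}$$

### 4.3 Lower bound

By Lemma 2 it suffices to treat a stable eager policy. Fix $t$, and let the server be cyclic after $t$, so that every $R_k$ is defined. In block $i\ge1$, call forward the direction of the net displacement during block $i-1$, with ties broken arbitrarily.

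**Waste.** While landing $k$ waits, let $R_k(s)$ be the length of the arc swept between the landing and time $s$. Define the *waste* $\Omega$ by
$$d\Omega=\sum_{k\text{ waiting}}v_k\,\big(d\tau-dR_k(s)\big)\ \ge\ 0 .$$
It measures walking that covers no new ground for the users who wait. Since $R_k\le1$,
$$G(t)\le W(t)+\sum_{k\text{ landed by }t}v_k(d_k-R_k)-\Omega([0,t]).\tag{7}$$
Let $\Omega_i$ be the waste in block $i$. Let $Y_i=\sum v_k(d_k-R_k)$, summed over the landings of block $i$. We always have $Y_i\le C_0n_i$.

In a large regular block, Lemma 4(a) gives $\Omega_i\ge m_iT_i/2-Cm_i$. Together with (R2) and Lemma 4(d), this yields
$$T_i\le C+2\Omega_i/m_i,\qquad Y_i\le Cm_i^{0.8}+Cm_i^{-0.2}\,\Omega_i .$$
Call a large regular block *good* if $\Omega_i\le m_i^{0.85}$, and *wasteful* otherwise. Then
$$Y_i\le Cm_i^{0.8}\ \text{ in a good block},\qquad Y_i-\Omega_i\le-\tfrac12m_i^{0.85}\ \text{ in a wasteful block}.\tag{8}$$
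A good block has $T_i\le C$. By Lemma 4(a), $W$ stays within $m_i/K$ of $m_i$ in such a block.

Call block $i$ *interior* if blocks $i-2,\dots,i+2$ are all good and $i+2\le\nu-2$. The next lemma shows that the server is almost cyclic near an interior block.

**Lemma 6.** *Let block $i$ be interior. Put $m=m_i$, $h=m^{-0.1}$ and $m^-=(1-4/K)m$, and orient the line in the forward direction of block $i$.*

*(i) During blocks $i-1,\dots,i+2$, the path $x$ never falls by $h$. Its net rise in each of these blocks is at least $2$.*

*(ii) During these blocks, a period in which $x$ stays in an interval of length $3h$ contains $O(m^{0.9})$ landings.*

*(iii) During blocks $i,\dots,i+2$, we have $d\Omega\ge m^-d\tau$ whenever $x$ is below its running maximum since $t_{i-1}$.*

**Proof:** Since $K$ is large, $W$ and the five block parameters lie in $[0.9m,1.1m]$. The five blocks have total walking time at most $C$ and total waste at most $6m^{0.85}$. Call a landing *old* if it is waiting at $t_{i-2}$. There are at most $C_0m$ old landings.

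*Landings during a short move.* Consider a period in which $x$ stays in an interval of length $3h$, and in which $r$ old landings begin service. By (R2), at most $O(mh+\Delta)=O(m^{0.9})$ other services start in this period. By Lemma 4(b), the weight landing in the period is at most
$$C_1r+O(m^{0.9}),\tag{9}$$
where $C_1$ does not depend on $K$.

*No turns.* A *turn* is a period in which $x$ crosses an interval of length $h$ and crosses back, without leaving that interval. Suppose that at most $m/(4C_1)$ old landings begin service during a turn. By (9), weight at most $0.4m$ lands during it. So, throughout the return crossing, waiting users of total weight at least $m/2$ landed before the turn began. Their swept arcs do not grow during this crossing. The waste is then at least $mh/2>6m^{0.85}$, a contradiction.

A path that both rises by $h$ and falls by $h$ in a period makes a turn in that period. Indeed, a minimal rise and a minimal fall cannot overlap. If the rise comes first, there is a turn around the highest point between its start and the end of the fall. The other order is symmetric.

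*Progress.* Within one of the five blocks, $x$ cannot stay in an interval of length $1/2$ for a time $5m$. Otherwise (R1) and (R2) put weight at least $5\rho m/2-O(\Delta)>1.1m$ into the unvisited half of the circle. Hence a path that never falls by $h$ has net rise at least $1/2-2h$ in each such period. The symmetric statement holds for a path that never rises by $h$.

Block $i-2$ contains $\lfloor0.9K/15\rfloor$ disjoint periods of length $15m$. For large $K$, at most $m/(4C_1)$ old landings begin service in one of them. That period has no turn, so its net displacement exceeds $1$ in absolute value. The server is eager, so no old landing remains at $t_{i-1}$.

From then on $r=0$ in (9), which proves (ii). It also follows that the last four blocks contain no turn. The progress estimate then gives (i).

For (iii), let $X$ be the running maximum at time $s$, and suppose $x(s)<X$. Let $s_0$ be the first time after $t_{i-1}$ at which $x=X-h$. On $[s_0,s]$ the path stays in $[X-2h,X]$, so only weight $O(m^{0.9})$ lands. For every other waiting user, the server has already swept $[X-h,X]$, and $x(s)$ lies in the interior of this interval. The arcs of these users are therefore not growing. Their total weight is at least $(1-1/K)^3m-O(m^{0.9})\ge m^-$. $\Box$

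For each large block $i$, define
$$H_i=\sum_{k\text{ in block }i}\big(v_k-2m_i^-\delta_k\big)^+,\qquad m_i^-=(1-4/K)m_i .$$

**Lemma 7.**
$$\sum_{i\text{ interior}}Y_i-\sum_{i\le\nu-2,\ i\text{ good}}\Omega_i\ \le\ \sum_{i\text{ interior}}(H_i+C_0P_i).$$

**Proof:** We treat each maximal string of consecutive good blocks separately. Its interior blocks are consecutive, and by Lemma 6(i) they have the same forward direction.

A landing $k$ of an interior block $i$ is reached by the end of block $i+1$. It is reached either at $x_k+d_k$ or at $x_k-\delta_k$. In the first case $R_k\ge d_k$, so its term in $Y_i$ is not positive. In the second case we call $k$ *backward*. We bound its term by $v_k$, and we put $J_k=(x_k-\delta_k,x_k)$.

By the end of block $i+1$, the server crosses each point of $J_k$ once downward and once upward. Both crossings are below its running maximum. Let $J$ be any union of such intervals from block $i$ and, if it is interior, from block $i+1$. Since $|dx|\le d\tau$, Lemma 6(iii) shows that
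$$\text{the waste in blocks }i,\dots,i+2\text{ while }x\in J\text{ is at least }2m_i^-|J|.\tag{10}$$
In particular, $|J|=O(m_i^{-0.15})$.

Now let $J$ be a connected component of the union of all the $J_k$ in the string. Let $i$ be the block of its first landing, and put $m=m_i$ and $h=m^{-0.1}$. By Lemma 6(i), the intervals of blocks $i+2$ and later are at distance more than $1$ from those of block $i$. The intervals of block $i+1$ have too small a total length to bridge this gap. So $J$ involves only blocks $i$ and $i+1$. Thus (10) applies to it, and $|J|\le h$.

Between the first and last landings of $J$, the server stays within $h$ of $J$. By Lemma 6(ii), these landings lie in a run of $O(m^{0.9})$ consecutive landings.

Distinct components use disjoint parts of the waste. It remains to bound the weight of the backward landings of $J$, minus $2m^-|J|$. There are three cases.

1. If $|J|\ge m^{-0.98}$, apply (R3) in both blocks. The weight is at most $C|J|m^{0.99}\le2m^-|J|$, so the difference is not positive.
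2. If $|J|<m^{-0.98}$ and $J$ has $r\ge2$ backward landings, they give at least $r-1$ of the pairs counted by $P_i$. Their weight is at most $C_0(r-1)$.
3. Otherwise $J=J_k$ for a single $k$. The difference is $v_k-2m^-\delta_k$, which is at most the term of $k$ in $H_i$.

Summing over the components proves the lemma. $\Box$

**The remaining blocks.** Call a block $j\le\nu-1$ *bad* if it is not good or if $j=\nu-1$. Block $0$ is small, hence bad.

A block $i$ that is neither bad nor interior lies within distance $2$ of a bad block $j$, with only good blocks in between. Then
$$m_i\le2\max(m_j,m_{j+1})\le C_0(m_j+n_j).$$
We charge $Y_i$ to $j$. By (8), the total charge to $j$ is at most $C(m_j+n_j)^{0.8}$.

If $j\le\nu-2$ is wasteful, then $n_j\le Cm_j$, and the second inequality in (8) absorbs the charge. Any other bad block contributes at most $C(m_j+n_j)$, its charge included. So (7) and Lemma 7 give
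$$G(t)\le W(t)+\sum_{\substack{i<\nu\\ \text{large}}}(H_i+C_0P_i)+C\sum_{\substack{i<\nu\\ \text{small or irregular}}}(m_i+n_i)+C(m_{\nu-1}+n_{\nu-1}).\tag{11}$$

**Expectations.** Each $\delta_k$ is conditionally uniform. For a large block, Lemmas 3, 4(c) and 4(e) give
$$E_i[H_i]=\frac{E_i\sum v_k^2}{4m_i^-}\le\frac{\lambda\kappa_2K}4+C_0,\qquad E_i[T_i]\ge\frac{\lambda\kappa_1K}2-C_0 .$$
By (6) and Lemma 3, the other terms of a large block in the two sums of (11) have conditional mean at most $1$. Its total conditional mean is thus at most $(c+C_0/K)E_i[T_i]$. For a small block the conditional mean is at most $C_L$.

The event $\{i<\nu\}$ is known at $t_i$, and $\sum_{i<\nu}T_i\le\tau(t)+Km_{\nu-1}$. From (3), (11) and Lemma 5 we obtain
$$\limsup_{t\to\infty}\frac{E[G(t)]}{(1-\rho)t}\le c+\frac{C_0}K+C_L(1-\rho)^\gamma.\tag{12}$$

### 4.4 Upper bound

We now use $\pi_{tb}$, with its own forward direction in every block. A *trip* is one backward walk to a selected user. Its length $\delta$ is less than $1/2$, because $2W\delta<v\le W$.

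The walking time for which landing $k$ has waited equals the net displacement of the server plus twice its backward walking. The net displacement is at most $d_k$. It is at most $d_k-1$ if $k$ has been fetched by a trip. Therefore
$$G(t)\ge\sum_{\text{trips begun by }t}\Big(v-2\int_{\text{trip}}W\,d\tau\Big)-C_0,$$
where $C_0$ accounts for an unfinished trip. During a trip, $W$ grows at mean rate $\rho\le1$. With $W$ evaluated at the start of each trip, it follows that
$$E[G(t)]\ge E\sum_{\text{trips begun by }t}\big(v-2W\delta-\delta^2\big)-C_0.\tag{13}$$

**Stability.** Here $\rho<1$ is arbitrary. Each term in (13) is at least $-1/4$, and there are no more trips than landings. So $E\int_0^tW\,d\tau$ grows at most linearly in $t$. By (4), so does $\int_0^tE[Z]\,ds$.

By (3), for a large enough $M$, the expected time spent walking with $W\le M$ grows linearly. From any such instant, the system is empty a fixed time later with probability bounded below: it suffices that no user arrives and that the remaining services are not too long. Hence the expected time spent empty grows linearly.

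By rotation invariance, $Z$ regenerates whenever the system empties. The cycles therefore have finite mean length. By the renewal reward theorem, the integral of $Z$ over a cycle has finite mean. Since $Z$ falls at rate at most $1$, $Z(t)^2$ is at most twice this integral for the cycle containing $t$. For integrable rewards, the reward of the cycle containing $t$ has mean $o(t)$. So $\pi_{tb}$ is stable.

The same argument shows that the cyclic server is stable. For that server $0\le G(t)\le W(t)$, so (5) confirms that its workload is (1).

**Walking time in a block.** Take a large block $i$ and put $m=m_i$. Assign each trip to the block of the service that precedes it. If the block is regular, each of its trips has length at most $C_0/m$, by Lemma 4(a). Their total length is then at most
$$U=\frac{C_0}m\,\#\{k\text{ in block }i:\ \delta_k\le C_0/m\}.$$
We have $E_i[U]\le C/m$, and $U\le C$ if the block is regular.

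The block may open with one trip assigned to the previous block. In a regular block, the users who wait at $t_i$ or land during that trip have weight at most $2m$. Each of them waits in the block for walking time at most $2+2U$. Every other landing $k$ waits in the block for walking time at most $d_k+2U$. By (R2) and Lemma 4(a),(c),
$$(1-1/K)\,mT_i\le\int_{t_i}^{t_{i+1}}W\,d\tau\le\frac{\lambda\kappa_1Km}2+C_0m+CmU .$$
So $T_i\le C$ in a regular block. With Lemma 3,
$$E_i[T_i]\le\frac{\lambda\kappa_1K}2+C_0.\tag{14}$$

**Gain in a block.** Let $\Gamma_i$ be the sum of $v-2W\delta-\delta^2$ over the trips of block $i$. Put $m^+=(1+1/K)m$ and $g_k=(v_k-2m^+\delta_k)^+$. Let $\sum'$ run over the landings of the block that occur during a service or at its end.

Suppose the block is regular. Then $W\le m^+$, and each service has $O(\Delta)$ landings. If $r\ge1$ of these have $g_k>0$, a trip follows, and its value of $v-2W\delta$ is at least the largest $g_k$. These $r$ landings also give at least $r-1$ of the pairs counted by $P_i$. Hence
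$$\Gamma_i\ge{\sum}'g_k-C_0P_i-C/m .$$

We have $E_i\sum'g_k=E_i\sum'v_k^2/(4m^+)$. The landings left out of $\sum'$ have expected number $\lambda E_i[T_i]\le C$. In every block, $|\Gamma_i|$ and $\sum'g_k$ are at most $C_0n_i$. Lemmas 3 and 4(c), with (6) and (14), now give
$$E_i[\Gamma_i]\ge\frac{\lambda\kappa_2K}4-C_0\ge\Big(c-\frac{C_0}K\Big)E_i[T_i].$$

For a small block, the inequality between the outer terms holds up to an error $C_L$. We sum over $i<\nu$. The trips of these blocks that begin after $t$ contribute at most $C_0n_{\nu-1}$, and $\sum_{i<\nu}T_i\ge\tau(t)$. By (3), (13) and Lemma 5,
$$\liminf_{t\to\infty}\frac{E[G(t)]}{(1-\rho)t}\ge c-\frac{C_0}K-C_L(1-\rho)^\gamma.\tag{15}$$

### 4.5 Final Step

Put $e=C_0/K+C_L(1-\rho)^\gamma$. Lemma 2 and equations (5), (12) and (15) give, for $\rho$ close enough to $1$,
$$V_{cyc}-c-e\ \le\ V^*\ \le\ V(\pi_{tb})\ \le\ V_{cyc}-c+e .$$
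Let $\rho\to1$ with $K$ and $L$ fixed, and then let $K\to\infty$. This proves Theorem 1. $\Box$

## 5 Conclusion

We determined how far the symmetric workload formula of Kavitha and Combes can be lowered by controlling the server. Under the assumptions of Theorem 1, the largest saving tends to $\kappa_2/(2\kappa_1)$ in heavy traffic, while the workload itself diverges. Short trips back to newly landed users achieve this saving in the limit.

The proof uses uniform positions and a server that does not know future service times or positions. For nonuniform positions the saving can be of order $1/(1-\rho)$. We do not determine it for general mixed position laws.

## Appendix A

**Proof of Lemma 3:** Put $m=m_i$. At most $C_0m$ users are present at $t_i$. The total work of these users, and of those who arrive by $t_i+Km$, has second moment $O(m^2)$. The block extends beyond $t_i+Km$ by at most this work. So its duration and its number of arrivals have second moments $O(m^2)$. Each user lands at most $N$ times, which gives the moment bounds.

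For regularity, we check (R1)–(R3) on three sets: the arrivals in $[t_i,t_i+(K+1)m]$, the first $Cm$ services of each stage, and the first $Cm$ landings. If the conditions hold there and $C$ is large enough, every service started in this interval lasts $O(\Delta)$. The block then ends inside the interval, and it is regular.

Successive stage-$j$ services are i.i.d., because their durations and reroutings are not known in advance. By the Marcinkiewicz–Zygmund inequality, a centered sum of $O(m)$ i.i.d. terms with finite moments of all orders exceeds $\Delta/2$ in absolute value with probability $O(m^{-p})$, for every $p$. A union bound over $O(m^2)$ runs of services, and over time intervals with endpoints on a grid of mesh $1$, gives (R1).

Each landing position is uniform given the past and its weight, and the weights are bounded. By the Azuma–Hoeffding inequality, a deviation of $\Delta/2$ in (R2) has probability at most $2\exp(-m^{0.2}/C)$ for a fixed run and a fixed arc. The same bound holds for each partial sum of $v_k(d_k-\frac12)$. It suffices to check arcs with endpoints on a grid of mesh at most $1/m$. A union bound gives (R2).

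For (R3), fix a run and an arc of length $2m^{-0.98}$. More than $m^{0.01}$ landings of the run fall into the arc with probability at most $(2m^{-0.03})^{m^{0.01}}$. Polynomially many runs and arcs suffice. $\Box$

**Proof of Lemma 4:** The bounds on $n_i$ and on single services follow from (R1).

(a) Suppose that $r_j$ stage-$j$ services start in $[t_i,s]$. By (R1),
$$W(s)-W(t_i)=\rho(s-t_i)-\sum_jr_j\,(w_j-\epsilon_{j+1}w_{j+1})+O(\Delta).$$
The sum equals $\sum_jr_jb_j$, which is the time spent serving up to $O(\Delta)$. This proves the formula. The two bounds follow because $W(t_i)=m-L$, and $L\le\sqrt m$ in a large block.

(b) By (R1), the period lasts at most $\theta+C_0r+O(\Delta)$. Its landings are its external arrivals and at most $r+1$ reroutings.

(c) Let $\ell_j$ and $r_j$ count the stage-$j$ landings and services in the block. By (R1),
$$\ell_0=\lambda Km+O(\Delta),\qquad \ell_{j+1}=\epsilon_{j+1}r_j+O(\Delta).$$
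Counting the users who wait at the two ends of the block gives
$$\ell_j-C_0W(t_{i+1})\le r_j\le\ell_j+C_0m.$$
By induction, $\ell_j\le\lambda\hat\epsilon_jKm+C_0m$. If $T_i\le\Delta$, then $W(t_{i+1})\le2m$, and likewise $\ell_j\ge\lambda\hat\epsilon_jKm-C_0m$. Multiply by $w_j^r$ and sum over $j$.

(d) Split the landings into $O(m^{0.2})$ consecutive groups of size at most $m^{0.8}$. Take a group of weight $a$. Let $s$ be the time of its last landing, and let $\theta$ be the walking time between its first and last landings. The arc $I$ swept between these two landings has length at most $\theta$.

For a point $y$ of the circle, let $\phi(y)$ be the length of the arc swept from time $s$ until the first visit to $y$. The swept arc grows continuously. Hence $\{\phi\le u\}$ is an arc of length $u$ for every $u\in[0,1]$, whatever the path. Let $y_k$ be the position of landing $k$. Apply (R2) to these arcs and integrate over $u$. This gives, for the sum over the group,
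$$\Big|\sum v_k\phi(y_k)-a/2\Big|\le\Delta .$$

If $y_k\notin I$, then $\phi(y_k)\le R_k\le\phi(y_k)+\theta$. The landings with $y_k\in I$ have weight at most $a\theta+\Delta$, and for them $|R_k-\phi(y_k)|\le1$. So the group contributes an error of at most $2a\theta+2\Delta$. Now sum over the groups, using $a\le C_0m^{0.8}$ and $\sum\theta\le T_i$.

(e) We may assume $T_i\le\lambda\kappa_1K/2$. Continue the path in any way that covers the circle. A landing $k$ of the block is either still waiting at $t_{i+1}$, or has waited in the block for walking time at least $R_k$. By (a), (c) and (d),
$$(1+1/K)\,mT_i\ge\int_{t_i}^{t_{i+1}}W\,d\tau\ge\sum v_kR_k-W(t_{i+1})\ge\frac{\lambda\kappa_1Km}2-C_0m .$$
This proves (e). $\Box$

**Proof of Lemma 5:**

*The last block.* Let $M=L+\sup_{s\le t}W(s)$, and cut $[0,t]$ into $q$ equal cells. Within a cell, $W$ is at most $C_0(1+W(u)+A)$, where $u$ is the left endpoint and $A$ is the number of arrivals in the cell. By conditional Jensen, $E[W(u)^2]\le E[Z(u)^2]$. Summing squares over the cells and using stability gives $E[M^2]\le C_0t^2/q+o(t^2)$. Since $q$ is arbitrary, $E[M^2]=o(t^2)$.

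We have $m_{\nu-1}\le M$ and $\sum_{i<\nu}m_i\le t+M$. By Lemma 3,
$$E[n_{\nu-1}^2]\le C\,E\sum_{i<\nu}m_i^2\le C\,E[M(t+M)]=o(t^2).$$
This proves the first claim.

*Small blocks.* Put $m=m_i$ and $D=t_{i+1}-t_i$, and let $A$ be the number of arrivals in block $i$. Then
$$m_{i+1}=m+T_i-(1-\rho)D+\xi,$$
where
$$\xi=w_0(A-\lambda D)+\sum_{\text{services}}\big(B-w_j+w_{j+1}1_{\{\text{rerouted}\}}\big).$$
In the sum, $B$ is the duration of the service and $j$ is its stage. Both parts of $\xi$ are stopped martingales. By Wald's identities and Lemma 3, $E_i[\xi]=0$ and $E_i[\xi^2]\le Cm$.

Put $a=(1-\rho)(K+1)m$ and $u=1-a+\xi$. In a regular block, Lemma 4(a),(e) give $\xi=O(\Delta)$ and $T_i\ge1$. So $m_{i+1}\ge m+u$ and $|u|\le m/2$. Let $f(z)=z^{1-\gamma}$ with $0<\gamma\le1/2$. In a regular block, Taylor's formula gives
$$f(m_{i+1})-f(m)\ge f'(m)\big(u-2\gamma u^2/m\big).$$
In an irregular block the left side is at least $-m$.

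We have $E_i[u]=1-a$ and $E_i[u^2]/m\le a+C$. Choose $\gamma$ so that $2\gamma C\le1/4$. By Lemma 3 and the Cauchy–Schwarz inequality, the irregular event costs at most $f'(m)/4$ in expectation. Hence
$$E_i[f(m_{i+1})-f(m_i)]\ge f'(m_i)\big(\tfrac12-2a\big).\tag{16}$$

For $\rho$ close to $1$, a small block has $a\le1/8$. The right side of (16) is then at least $1/C_L$. For any block, the right side is negative only if $a>1/4$. In that case $f'(m_i)\le C(1-\rho)^\gamma$, so the right side is at least $-C(1-\rho)^{1+\gamma}m_i$. Summing (16) over $i<\nu$ gives
$$\frac{E[\nu_{sm}]}{C_L}\le E[f(m_\nu)]+C(1-\rho)^{1+\gamma}E[t+M].$$
Finally, $f(m_\nu)\le m_{\nu-1}+C_0n_{\nu-1}$, which has mean $o(t)$. This proves the second claim. Stability was used only at times up to $t$, so a later change of policy has no effect. $\Box$
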